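\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_\alpha}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Cost of Stability for Convex Losses\\ with H\"older Continuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Ying proved that stochastic gradient descent (SGD) is both stable and statistically optimal on convex losses with $\alpha$-H\"older continuous gradients. On $n$ examples their guarantee takes linear time if $\alpha\ge1/2$, and $n^{(2-\alpha)/(1+\alpha)}$ gradient evaluations otherwise. We determine, up to logarithmic factors, how much of this cost \emph{every} first-order algorithm must pay in high dimension. Firstly, optimal excess risk together with on-average model stability $\gamma\ge n^{-1/2}$ costs $n+n^{1/(1+\alpha)}\gamma^{-2(1-\alpha)/(1+3\alpha)}$ queries. At the level $\gamma=n^{-1/2}$, nearly linear time is therefore possible exactly when $\alpha\ge(\sqrt{17}-1)/8\approx0.39$. Secondly, the corresponding cost in the low-noise setting is $n\gamma^{-2(1-\alpha)/(1+3\alpha)}$. Finally, optimal risk together with uniform stability of the same order costs $n+n^{2/(1+3\alpha)}$ queries, so its threshold is $\alpha=1/3$. The upper bounds come from a multilevel proximal method. The lower bounds show that the output of any fast learner carries a trace of its individual training examples.
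\end{abstract}

\section{Introduction}
Algorithmic stability is the main route to dimension-free generalization bounds in convex learning~\citep{bousquet,shalev,hardt}. For smooth losses it costs no extra computation: $O(n)$ steps of stochastic gradient descent (SGD) give excess risk and stability of order $n^{-1/2}$~\citep{hardt}. Without smoothness, one pass of SGD still has optimal risk~\citep{nemirovski}, but SGD with the same step size can be very unstable~\citep{bassily}.

Lei and Ying~\citep{lei} studied the range between these extremes. They introduced on-average model stability and analyzed losses whose gradients are H\"older continuous with exponent $\alpha$. They found that stability can be bought with computation. For $\alpha<1/2$, SGD recovers risk and stability $O(n^{-1/2})$ with smaller steps and $n^{(2-\alpha)/(1+\alpha)}$ iterations. This leaves a basic question. Do the extra iterations and the threshold $1/2$ reflect the difficulty of stable learning, or only the limitations of SGD?

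We answer this question with matching upper and lower bounds over all randomized first-order algorithms. Part of the extra cost is unavoidable, but neither the exponent nor the threshold of SGD is the right one. Table~\ref{tab} gives the comparison. Our contributions are the following.

\medskip
\noindent$\bullet$~Firstly, we find the whole trade-off between computation and on-average model stability for learners with optimal excess risk. The upper bound uses a new method, which processes most examples cheaply and only about $n^{1/(1+\alpha)}$ of them with full precision. The lower bound puts no restriction on the form of the algorithm.

\noindent$\bullet$~Secondly, we find the trade-off in the low-noise setting, at the fast rate $n^{-(1+\alpha)/2}$ of~\citep{lei}. Here stability $n^{-1/2}$ has superlinear cost for every $\alpha<1$.

\noindent$\bullet$~Thirdly, we find the cost of uniform stability. For $0<\alpha<(\sqrt{17}-1)/8$ it is polynomially \emph{smaller} than the cost of on-average model stability. The two notions compared in~\citep{lei} are thus computationally different.

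\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
Requirement & Excess risk & Exponent $e(\alpha)$ & $e(\alpha)\le1$ if and only if\\
\midrule
Model stability, SGD bound~\citep{lei} & $n^{-1/2}$ & $\frac1{1+\alpha}+\frac{1-\alpha}{1+\alpha}$ & $\alpha\ge\frac12$\\
Model stability, optimal & $n^{-1/2}$ & $\frac1{1+\alpha}+\frac{1-\alpha}{1+3\alpha}$ & $\alpha\ge\frac{\sqrt{17}-1}{8}$\\
Uniform stability, optimal & $n^{-1/2}$ & $\frac2{1+3\alpha}$ & $\alpha\ge\frac13$\\
\midrule
Model stability, low noise, SGD bound~\citep{lei} & $n^{-(1+\alpha)/2}$ & $1+\frac{1-\alpha}{1+\alpha}$ & never\\
Model stability, low noise, optimal & $n^{-(1+\alpha)/2}$ & $1+\frac{1-\alpha}{1+3\alpha}$ & never\\
\bottomrule
\end{tabular}
\caption{For $\alpha\in[0,1)$, stability $n^{-1/2}$ takes $n+n^{e(\alpha)}$ queries. Logarithmic factors are omitted. The rows marked optimal are proved in this paper.\label{tab}}
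\end{table}

Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:model} and~\ref{sec:unif} treat on-average model stability and uniform stability, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work\label{sec:work}}
\textbf{Stability of Gradient Methods}. Hardt, Recht and Singer~\citep{hardt} treated smooth losses. The closest works to ours are~\citep{lei}, which gives upper bounds for SGD under H\"older continuity, and~\citep{bassily}, which gives tight argument stability bounds for gradient descent and SGD on Lipschitz losses. Instability was later turned into excess risk lower bounds for these methods~\citep{amir-gd,vansover,burla}. All these results concern particular algorithms.

\smallskip
\textbf{Stability versus Computation}. Chen, Jin and Yu~\citep{chen} derived a trade-off between stability and optimization error from statistical lower bounds, and Attia and Koren~\citep{attia} nearly attained it for smooth losses. Statistical limits of stable estimation are also studied in~\citep{chakraborty}. Such arguments do not limit an algorithm that keeps querying a sample it has already seen. Related oracle lower bounds are known for full-batch methods~\citep{amir-batch}, for private oracles~\citep{menart}, and for the reproducibility of methods that stay in the span of past gradients~\citep{ahn}. We know of no earlier superlinear lower bound for general stable learners with $0<\alpha<1$.

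A natural alternative to SGD is to solve a regularized empirical problem accurately with an accelerated finite-sum method for H\"older losses~\citep{rodomanov}. A restart calculation, which we do not use, gives the exponent $(2+\alpha)/(1+3\alpha)$. Its threshold is again $1/2$.

\smallskip
\textbf{Techniques}. Our algorithm builds on control variates~\citep{johnson,frostig}, proximal steps shifted by a stored gradient~\citep{defazio}, inexact proximal certificates~\citep{solodov}, acceleration under H\"older continuity~\citep{nesterov} and multilevel debiasing~\citep{blanchet,asi}. Its analysis follows~\citep{lei} in tracking squared distances and bounding gradients by function values. Our lower bound uses maxima of affine functions~\citep{nemirovski}, local smoothing~\citep{guzman}, and random embeddings and direct sums~\citep{woodworth}. Letting gradients record the sample is a theme of~\citep{amir-gd,vansover,burla}, and our random offsets are related to the exponential shifts of~\citep{miller}.

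\section{Problem Formulation\label{sec:form}}
Fix $\alpha\in[0,1)$ and put
\[
\beta=\frac{\alpha}{1+\alpha}\in[0,1/2),\qquad \kappa=\frac{2(1-\alpha)}{1+3\alpha}\in(0,2].
\]
Let $\|\cdot\|$ be the Euclidean norm and $\Omega$ the unit ball of $\R^d$.

\begin{definition}[Loss Class]
The class $\F$ consists of the convex functions $f:\R^d\to\R$, each equipped with a subgradient map $\partial f$, such that for all $\bw,\bw'\in\R^d$
\[
\|\partial f(\bw)\|\le1,\qquad\|\partial f(\bw)-\partial f(\bw')\|\le2\|\bw-\bw'\|^\alpha.
\]
\end{definition}
The constant $2$ makes $\mathcal F_0$ the class of all convex $1$-Lipschitz functions. We identify an example $z$ with its loss $f(\cdot;z)\in\F$. The sample $S=(z_1,\ldots,z_n)$ is drawn independently from a distribution $\rho$. We write $F(\bw)=\E_z[f(\bw;z)]$ for the population risk, assumed finite, and $F_S$ for the empirical risk. Let $\bw^*$ minimize $F$ over $\Omega$. The \emph{excess risk} of an algorithm $A$ is $\E[F(A(S))]-F(\bw^*)$.

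\begin{definition}[First-order Algorithm]
A first-order algorithm accesses $S$ only through queries $(\bw,i)\in\R^d\times\{1,\ldots,n\}$, which are answered by $f(\bw;z_i)$ and $\partial f(\bw;z_i)$. It may be adaptive and randomized, and may output any point of $\R^d$. It has \emph{cost} $Q$ if the expected number of queries is at most $Q$ for every $d$ and $S$.
\end{definition}

\begin{definition}[On-average Model Stability~\citep{lei}]
Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. For $p\in\{1,2\}$, an algorithm is $\ell_p$ on-average model $\gamma$-stable if
\[
\frac1n\sum_{i=1}^n\E\|A(S)-A(S^{(i)})\|^p\le\gamma^p,
\]
where the two executions share their internal randomness.
\end{definition}

\begin{definition}[Uniform Stability~\citep{bousquet,hardt}]
An algorithm is $\gamma$-uniformly stable if $\E_A[f(A(S))-f(A(S'))]\le\gamma$ for all $f\in\F$ and all samples $S,S'$ that differ in one example.
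\end{definition}

The $\ell_2$ version of model stability implies the $\ell_1$ version. Each of the three notions bounds the expected gap between population and empirical risk by $\gamma$~\citep[Lemma 1 and Theorem 2(a)]{lei}.

Unless we say otherwise, guarantees are required for every $d$ and $\rho$, and $n$ is sufficiently large. The symbols $\tO,\tOm,\tTh$ hide constants and powers of $\log n$, which may depend on $\alpha$. In a lower bound they may also depend on the factors hidden in the hypothesis. We call an algorithm \emph{rate-optimal} if its excess risk is $\tO(n^{-1/2})$.

\section{The Cost of On-average Model Stability\label{sec:model}}
\subsection{A multilevel proximal method}
A gradient of $f\in\F$ can react sharply to a small change of the query point. The slope of a proximal step does not, and the next lemma bounds the cost of approximating it. The proof is in Appendix~\ref{app:prox}.

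\begin{lemma}[Inexact proximal step]\label{lem:prox}
Let $f\in\F$, $u\in\R^d$, $\eta>0$ and $\nu\in(0,1]$. A deterministic routine finds a point $x$ and an affine function $\ell\le f$, with slope $g$ of norm at most $1$, such that
\begin{equation}\label{cert}
f(x)-\ell(x)+\frac1{2\eta}\|x-u+\eta g\|^2\le\eta\nu^2.
\end{equation}
It makes $O\big(\big(1+(\eta^\alpha/\nu^{1-\alpha})^{\frac2{1+3\alpha}}\big)\log(2/\nu)\big)$ queries. We write $g=\mathrm{Slope}(f,u,\eta,\nu)$.
\end{lemma}

\textbf{One stage}. A stage has parameters $\eta,\nu,h,T$. Its inputs are a \emph{center} $c$ and a \emph{control variate} $b$, which map examples to vectors, and an estimate $G$ of $\E_z[b(z)]$. Put
\[
g(\bw;z)=\mathrm{Slope}\big(f(\cdot;z),\,\bw+\eta c(z),\,\eta,\,\nu\big).
\]
Starting from $\bw_1=0$, the stage takes $T$ unused examples, denoted here by $z_1,\ldots,z_T$, and sets
\begin{equation}\label{update}
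v_t=g(\bw_t;z_t)-b(z_t)+G,\qquad\bw_{t+1}=\Pi_\Omega(\bw_t-hv_t),
\end{equation}
where $\Pi_\Omega$ is the projection. It returns a uniformly random member $\tilde\bw$ of $\bw_1,\ldots,\bw_T$ and the new center $c^+=g(\tilde\bw;\cdot)$. Centers are stored through the points $\tilde\bw$ that define them, and are evaluated on demand.

\smallskip
\textbf{The algorithm $A_\gamma$}. Let $\gamma\in(0,1]$, let $J$ be the largest integer with $2J^74^J\le n$, and put $\epsilon=2^{-J}$. Then $\epsilon$ is of order $n^{-1/2}\log^{7/2}n$. Define
\begin{equation}\label{params}
\lambda_j=2^{-j},\quad\sigma_j=\lambda_j^\beta,\quad T_j=\Big\lceil\frac{J^5\sigma_j^2}{\epsilon^2}\Big\rceil,\quad\eta_j=\frac{\epsilon^2}{J\lambda_j\sigma_j^2},\quad\nu_j=\frac{\gamma\sigma_j}J,\quad h_{j,k}=\frac{2^{k-J}}{\lambda_jT_j}.
\end{equation}
Set $b_0=0$ and $G_0=0$. Each level $j=1,\ldots,J$ has two steps.
\begin{enumerate}
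\item Set $c_{j,0}=0$. For $k=1,\ldots,J$, run a stage with parameters $(\eta_j,\nu_j,h_{j,k},T_j)$ and inputs $(c_{j,k-1},b_{j-1},G_{j-1})$. Let $c_{j,k}$ be the returned center.
\item Set $b_j=c_{j,J}$. Obtain $G_j$ by adding to $G_{j-1}$ the average of $b_j(z)-b_{j-1}(z)$ over $T_j$ unused examples.
\end{enumerate}
The output is the point $\tilde\bw$ of the last stage. The algorithm reads the examples in order and uses at most $J(J+1)J^54^J\le n$ of them.

\begin{remark}
Level $j$ reaches excess risk of order $\lambda_j$. At such points the gradients are within about $\sigma_j$ of their values at $\bw^*$, so later levels need fewer examples. The center removes the bias of a long proximal step. We rebuild it from zero at each level because a center inherited from a cheaper level would bring that level's instability with it.
\end{remark}

\subsection{General case}
\textbf{Upper bounds}. The following theorem is proved in Appendix~\ref{app:upper}.

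\begin{theorem}[Upper bound]\label{thm:upper}
Let $\gamma\in[n^{-1/2},1]$. Then $A_\gamma$ outputs a point of $\Omega$, has excess risk $O(n^{-1/2}\log^{7/2}n)$ and is $\ell_2$ on-average model $\gamma$-stable. Every execution makes $\tO\big(n+n^{\frac1{1+\alpha}}\gamma^{-\kappa}\big)$ queries.
\end{theorem}

\textbf{Lower bounds}. All our lower bounds follow from one result, proved in Appendix~\ref{app:lower}. It assigns a subspace to each example. The output of a fast learner has a noticeable component in the subspace of a typical training example. That component disappears when the example is replaced.

We call $\rho$ \emph{noiseless} if its losses are nonnegative and $F(\bw^*)=0$.

\begin{theorem}[Fast learners leave traces]\label{thm:trace}
Let $A$ be a first-order algorithm with cost $Q\ge1$. Assume one of the following.
\begin{enumerate}[(i)]
\item $A$ is rate-optimal. In this case put $M=n^{1/(1+\alpha)}$.
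\item $A$ has excess risk $\tO(n^{-(1+\alpha)/2})$ on all noiseless distributions. In this case put $M=n$.
\end{enumerate}
Then either $Q=\tOm(nM)$, or $Q\le nM$ and there are a dimension $d$, a distribution $\rho$ (noiseless in case (ii)) and orthogonal projections $P_z$ such that
\[
\frac1n\sum_{i=1}^n\E\|P_{z_i}A(S)\|=\tOm\big((M/Q)^{1/\kappa}\big),\qquad\max_i\,\E\|P_{z_i}A(S^{(i)})\|\le2^{-n/2}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in[n^{-1/2},1]$. Every rate-optimal first-order algorithm that is $\ell_1$ on-average model $\gamma$-stable has cost $\tOm\big(n+n^{\frac1{1+\alpha}}\gamma^{-\kappa}\big)$.
\end{theorem}

The inequality $\frac1{1+\alpha}+\frac{1-\alpha}{1+3\alpha}\le1$ is equivalent to $4\alpha^2+\alpha\ge1$. This gives the threshold.

\begin{corollary}\label{cor}
The least cost of a rate-optimal algorithm with $\ell_1$ or $\ell_2$ on-average model stability $\tO(n^{-1/2})$ is
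\[
\tTh\Big(n+n^{\frac1{1+\alpha}+\frac{1-\alpha}{1+3\alpha}}\Big).
\]
It is $\tO(n)$ if and only if $\alpha\ge(\sqrt{17}-1)/8$.
\end{corollary}

\begin{remark}
The step sizes and iteration counts in~\citep[Theorem 7]{lei} make the model stability bound for SGD of order $n^{-1/2}$, so Corollary~\ref{cor} is directly comparable with that result. It is polynomially smaller for every $\alpha\in(0,1/2)$. For example, at $\alpha=2/5$ the count falls from $n^{8/7}$ to $\tO(n)$. Below the threshold, stable learning is polynomially more expensive than learning, which takes $n$ queries.
\end{remark}

\begin{remark}
Theorem~\ref{thm:trace} bounds two expectations separately. Hence Theorem~\ref{thm:lower} holds for every coupling of the two executions, including couplings that depend on the data.
\end{remark}

\begin{remark}
The hard problem is a sum of about $M$ independent blocks. In each block, the learner must find a hidden direction through a chain of logarithmically many layers. The first layer responds only after the learner has combined many examples. Its gradients contain small noise on coordinates labeled by those examples. Any attempt to use such gradients produces new noise with one of the same labels, and the noise level doubles from layer to layer. With $q$ queries per block, H\"older continuity permits a final noise level of about $q^{-2\alpha/(1-\alpha)}$. Averaging gains only about a further factor $q^{-1/2}$, which leaves $q^{-1/\kappa}$.
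\end{remark}

\subsection{Low-noise case}
On noiseless distributions, Lei and Ying obtain the rate $n^{-(1+\alpha)/2}$ and stability $O(n^{-1/2})$ from $n^{2/(1+\alpha)}$ steps of SGD. The next theorem shows that the optimal count is $n^{(2+2\alpha)/(1+3\alpha)}$. This is smaller for every $\alpha\in(0,1)$, but it is never linear.

\begin{theorem}[Low-noise cost]\label{thm:low}
Let $\gamma\in[n^{-1/2},1]$ and consider only noiseless distributions.
\begin{enumerate}[(a)]
\item A single stage with $b=c=0$ and $G=0$ achieves excess risk $O(n^{-(1+\alpha)/2})$ and $\ell_2$ on-average model stability $\gamma$ with $O(n\gamma^{-\kappa}\log n)$ queries.
\item Every first-order algorithm with excess risk $\tO(n^{-(1+\alpha)/2})$ and $\ell_1$ on-average model stability $\gamma$ has cost $\tOm(n\gamma^{-\kappa})$.
\end{enumerate}
\end{theorem}

\section{The Cost of Uniform Stability\label{sec:unif}}
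Uniform stability compares expected losses. A centered perturbation of size $\gamma$ changes the expected value of $f\in\F$ by only $O(\gamma^{1+\alpha})$. If we make the computational error of $A_\gamma$ unbiased, we can therefore afford $\gamma=n^{-1/(2+2\alpha)}$. Theorem~\ref{thm:trace} shows that no further saving is possible.

\begin{theorem}[Cost of uniform stability]\label{thm:unif}
\leavevmode
\begin{enumerate}[(a)]
\item There is a rate-optimal, $\tO(n^{-1/2})$-uniformly stable first-order algorithm with cost $\tO\big(n+n^{\frac2{1+3\alpha}}\big)$.
\item Every rate-optimal, $\tO(n^{-1/2})$-uniformly stable first-order algorithm has cost $\tOm\big(n+n^{\frac2{1+3\alpha}}\big)$.
\end{enumerate}
In particular, cost $\tO(n)$ is possible if and only if $\alpha\ge1/3$.
\end{theorem}

\begin{remark}
Part (a) uses two features of our model that Theorems~\ref{thm:upper} and~\ref{thm:low}(a) do not need. Its number of queries is bounded in expectation, and its output may lie outside $\Omega$. All our lower bounds allow both features.
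\end{remark}

\section{Conclusions\label{sec:concl}}
We have determined, up to logarithmic factors, the number of gradient queries needed for stable learning at the optimal rate under H\"older continuity. The threshold for nearly linear time is $(\sqrt{17}-1)/8$ for on-average model stability and $1/3$ for uniform stability.

Our lower bounds concern black-box access to the losses, and their dimension is exponential in a power of $n$. The dependence on the dimension remains open. We also do not know whether Theorem~\ref{thm:unif}(a) holds with a deterministic query budget and an output in $\Omega$.

\appendix
\numberwithin{theorem}{section}

\section{Inexact Proximal Steps\label{app:prox}}
Integrating the H\"older condition gives, for $f\in\F$,
\begin{equation}\label{taylor}
0\le f(x)-f(y)-\ip{\partial f(y)}{x-y}\le2\|x-y\|^{1+\alpha}.
\end{equation}
Let $\ell\le f$ be affine and put $p=f-\ell\ge0$. Applying \eqref{taylor} at distance $r$ in the direction $-\partial p(x)$ gives $r\|\partial p(x)\|\le p(x)+2r^{1+\alpha}$ for all $r\ge0$. With the convention $0^0=1$, it follows that
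\begin{equation}\label{self}
\|\partial p(x)\|\le3p(x)^\beta,\qquad p(y)\le2p(x)+4\|x-y\|^{1+\alpha}.
\end{equation}
The first inequality is the self-bounding property used in~\citep{lei}.

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Let $\psi(x)=\|x-u\|^2/(2\eta)$ and $L_y(x)=f(y)+\ip{\partial f(y)}{x-y}$. Put
\[
\theta=\min\Big\{\frac12,\Big(\frac{\nu^{1-\alpha}}{8\eta^\alpha}\Big)^{\frac2{1+3\alpha}}\Big\}.
\]
Start from $x_0=u$ and $\ell_0=L_u$. Write $g_k$ for the slope of $\ell_k$, so that $u_k=u-\eta g_k$ minimizes $\ell_k+\psi$. Iterate
\[
y_k=(1-\theta)x_k+\theta u_k,\qquad\ell_{k+1}=(1-\theta)\ell_k+\theta L_{y_k},\qquad x_{k+1}=(1-\theta)x_k+\theta u_{k+1}.
\]
Then $\ell_k\le f$ and $\|g_k\|\le1$. The left side of \eqref{cert} at $(x_k,\ell_k)$ equals $\delta_k=(f+\psi)(x_k)-(\ell_k+\psi)(u_k)$, and $\delta_0\le\eta/2$.

Let $r=\|x_{k+1}-y_k\|=\theta\|u_{k+1}-u_k\|$. Since $f\ge L_{y_k}$,
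\[
(\ell_k+\psi)(u_{k+1})=(\ell_k+\psi)(u_k)+\frac{r^2}{2\eta\theta^2}\ge(L_{y_k}+\psi)(x_k)-\delta_k+\frac{r^2}{2\eta\theta^2}.
\]
The convexity of $L_{y_k}+\psi$ and $\theta\le1/2$ now give
\[
(\ell_{k+1}+\psi)(u_{k+1})\ge(L_{y_k}+\psi)(x_{k+1})-(1-\theta)\delta_k+\frac{r^2}{4\eta\theta^2}.
\]
By \eqref{taylor}, $\delta_{k+1}\le(1-\theta)\delta_k+2r^{1+\alpha}-r^2/(4\eta\theta^2)$. The weighted arithmetic-geometric mean inequality yields
\[
\frac{r^2}{4\eta\theta^2}+\frac{\theta\eta\nu^2}2\ge\Big(\frac{r^2}{4\eta\theta^2}\Big)^{\frac{1+\alpha}2}\Big(\frac{\theta\eta\nu^2}2\Big)^{\frac{1-\alpha}2}\ge\frac{r^{1+\alpha}\nu^{1-\alpha}}{4\eta^\alpha\theta^{(1+3\alpha)/2}}\ge2r^{1+\alpha}.
\]
Hence $\delta_{k+1}\le(1-\theta)\delta_k+\theta\eta\nu^2/2$, and $\lceil2\theta^{-1}\log(1/\nu)\rceil$ iterations suffice.
\end{proof}

\begin{lemma}[Approximate co-coercivity]\label{lem:coco}
Let $g$ and $g'$ satisfy \eqref{cert} for the same $f,\eta,\nu$, with inputs $\bw+\eta c$ and $\bw'+\eta c'$. Then for every $J\ge1$
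\[
2\ip{g-g'}{\bw-\bw'}\ge\eta\big[(1-1/J)\|g-g'\|^2-\|c-c'\|^2-12J\nu^2\big].
\]
\end{lemma}
\begin{proof}
Write $\Delta$ for the difference between an unprimed and a primed quantity. We have $\ell(x')\le f(x')\le\ell'(x')+\eta\nu^2$, and likewise $\ell'(x)\le\ell(x)+\eta\nu^2$. Adding these gives $\ip{\Delta g}{\Delta x}\ge-2\eta\nu^2$. By \eqref{cert}, $\Delta x$ is within $2\sqrt2\eta\nu$ of $\Delta\bw+\eta\Delta c-\eta\Delta g$. Therefore
\[
2\ip{\Delta g}{\Delta\bw}\ge\eta\big[2\|\Delta g\|^2-2\ip{\Delta g}{\Delta c}-4\sqrt2\nu\|\Delta g\|-4\nu^2\big].
\]
Now use $2\ip{\Delta g}{\Delta c}\le\|\Delta g\|^2+\|\Delta c\|^2$ and $4\sqrt2\nu\|\Delta g\|\le\|\Delta g\|^2/J+8J\nu^2$.
\end{proof}

\section{Proofs of the Upper Bounds\label{app:upper}}
In this appendix $C$ denotes an absolute constant that may change from line to line, and $J$ exceeds a sufficiently large absolute constant.

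\subsection{One stage}
The inputs of a stage may be random, but they are independent of the examples it uses. Put
\[
e=G-\E_z[b(z)],\qquad\bar g=\E_z[\partial f(\bw^*;z)],\qquad V(c)=\E\|c(z)-\partial f(\bw^*;z)\|^2.
\]
The last expectation is over both $c$ and an independent example $z$.

\begin{lemma}[Accuracy of a stage]\label{lem:acc}
Let $\lambda\in(0,1]$, $\sigma=\lambda^\beta$ and $s\ge1$. Assume $h\le\eta\le\lambda/(J\sigma^2)$, $\nu\le\sigma$, $hT=1/(s\lambda)$ and $\E\|e\|^2\le\lambda^2$. Then, for an absolute constant $C_1\ge1$,
\[
\max\Big\{\frac{\E[F(\tilde\bw)]-F(\bw^*)}\lambda,\ \frac{V(c^+)}{\sigma^2}\Big\}\le C_1\Big(s+\frac{V(b)+V(c)}{J\sigma^2}\Big).
\]
Moreover,
\begin{equation}\label{variance}
\frac1T\sum_{t=1}^T\E\|v_t-\bar g\|^2\le3\big(V(c^+)+V(b)+\lambda^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The vector $v_t-\bar g$ is the sum of $g(\bw_t;z_t)-\partial f(\bw^*;z_t)$, of $e$, and of the centered version of $\partial f(\bw^*;z_t)-b(z_t)$. This proves \eqref{variance}.

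The projection in \eqref{update} satisfies
\[
2h\ip{v_t}{\bw_{t+1}-\bw^*}\le\|\bw_t-\bw^*\|^2-\|\bw_{t+1}-\bw^*\|^2-\|\bw_{t+1}-\bw_t\|^2.
\]
Consequently,
\[
\ip{v_t}{\bw_t-\bw^*}\le\frac{\|\bw_t-\bw^*\|^2-\|\bw_{t+1}-\bw^*\|^2}{2h}+\ip{\bar g}{\bw_t-\bw_{t+1}}+\frac h2\|v_t-\bar g\|^2.
\]
Average over $t$, and use \eqref{variance}, $h\le1$ and $\E\|e\|\le\lambda$. For an independent example $z$ we obtain
\begin{equation}\label{regret}
\E\ip{c^+(z)}{\tilde\bw-\bw^*}\le Cs\lambda+\frac{C\lambda}{J\sigma^2}\big(V(c^+)+V(b)\big).
\end{equation}
Let $(x,\ell)$ be the certificate for $c^+(z)$ and put $p=f(\cdot;z)-\ell$. The left side of \eqref{regret} equals $X-\E[p(\tilde\bw)]$, where
\[
X=\E[F(\tilde\bw)]-F(\bw^*)+\E[p(\bw^*)].
\]
By \eqref{cert}, $p(x)\le\eta\nu^2\le\lambda/J$ and $\|x-\tilde\bw\|\le\eta(\|c(z)-c^+(z)\|+2\sigma)$. Also $(\eta\sigma)^{1+\alpha}\le\lambda/J$, because $(\lambda/\sigma)^{1+\alpha}=\lambda$. The second inequality in \eqref{self} thus gives
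\[
p(\tilde\bw)\le\frac{C\lambda}J\Big(1+\frac{\|c(z)-c^+(z)\|^2}{\sigma^2}\Big).
\]
Together with \eqref{regret}, this shows
\[
\frac X\lambda\le Cs+\frac{C}{J\sigma^2}\big(V(c^+)+V(b)+V(c)\big).
\]
Since $F(\tilde\bw)\ge F(\bw^*)$ and $2\beta\le1$, the first inequality in \eqref{self} and Jensen's inequality give $V(c^+)\le9X^{2\beta}\le9\sigma^2(1+X/\lambda)$. Substituting this and absorbing the term $CX/(J\lambda)$ proves the lemma.
\end{proof}

We next compare two executions, the second marked by primes. They select the same random iterate indices. They may use different deterministic routines for Slope, provided that both satisfy \eqref{cert} with the stated $\nu$. We write $\Delta$ for differences and $D(c)=\E\|c(z)-c'(z)\|^2$.

\begin{lemma}[Stability of a stage]\label{lem:stage}
Assume $3h\le\eta/J$. Let two executions use the same examples, except possibly at one step $t_0$ before which they are identical. Put $\xi^2=\E\|\Delta v_{t_0}\|^2$, or $\xi=0$ if there is no such step. Then
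\[
\max\Big\{D(c^+),\frac{\E\|\Delta\tilde\bw\|^2}{h\eta T}\Big\}\le\Big(1+\frac CJ\Big)\Big(Z+\frac{h\xi^2}{\eta T}\Big),
\]
where
\[
Z=D(c)+12J\nu^2+\frac{3h}\eta D(b)+\frac{4JhT}\eta\E\|\Delta e\|^2.
\]
\end{lemma}
\begin{proof}
Let $a_t=\E\|\Delta\bw_t\|^2$ and $\Gamma_t=\E\|g(\bw_t;z)-g'(\bw'_t;z)\|^2$. At a step with a common example, $\Delta v_t=\Delta g-(\Delta b(z_t)-\E_z[\Delta b(z)])+\Delta e$. The middle term has conditional mean zero, and
\[
-2h\ip{\Delta e}{\Delta\bw_t}\le\frac{\|\Delta\bw_t\|^2}{JT}+Jh^2T\|\Delta e\|^2,\qquad\E\|\Delta v_t\|^2\le3\big(\Gamma_t+D(b)+\E\|\Delta e\|^2\big).
\]
Lemma~\ref{lem:coco} and the non-expansiveness of $\Pi_\Omega$ therefore give
\[
a_{t+1}\le\Big(1+\frac1{JT}\Big)a_t-h\eta\Big(1-\frac2J\Big)\Gamma_t+h\eta Z.
\]
If there is an exceptional step, then $a_t=\Gamma_t=0$ for $t\le t_0$, and $a_{t_0+1}\le h^2\xi^2$. In either case, for all $t\le T$,
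\[
a_{t+1}+h\eta\Big(1-\frac2J\Big)\sum_{r\le t}\Gamma_r\le\exp(1/J)\,(h\eta TZ+h^2\xi^2).
\]
Finally, $D(c^+)$ and $\E\|\Delta\tilde\bw\|^2$ are the averages of $\Gamma_t$ and $a_t$ over $t\le T$.
\end{proof}

\subsection{The multilevel method}
\begin{lemma}\label{lem:multi-acc}
For $A_\gamma$ and all $1\le j\le J$ and $0\le k\le J$, we have $V(c_{j,k})\le2C_12^{J-k}\sigma_j^2$. The excess risk of $A_\gamma$ is at most $2C_1\epsilon$.
\end{lemma}
\begin{proof}
Let $e_j=G_j-\E_z[b_j(z)]$. We prove the first claim together with $\E\|e_j\|^2\le j\epsilon^2/J$, by induction. Initially $e_0=0$ and $V(b_0)\le1=\sigma_0^2$.

At level $j$ we have $V(b_{j-1})\le2C_1\sigma_{j-1}^2\le4C_1\sigma_j^2$ and $V(c_{j,0})\le1\le2^J\sigma_j^2$. By \eqref{params}, $h_{j,k}\le\eta_j/J^4$ and $\eta_j\le\lambda_j/(J\sigma_j^2)$. So Lemma~\ref{lem:acc} applies to stage $(j,k)$ with $s=2^{J-k}$. If $V(c_{j,k-1})\le4C_1s\sigma_j^2$, its right side is at most $C_1(s+8C_1s/J)\le2C_1s$. This proves the claim for $c_{j,k}$.

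The increment $e_j-e_{j-1}$ is an average of $T_j$ conditionally independent centered vectors. Hence
\[
\E\|e_j\|^2\le\E\|e_{j-1}\|^2+\frac{2V(b_j)+2V(b_{j-1})}{T_j}\le\E\|e_{j-1}\|^2+\frac{12C_1\epsilon^2}{J^5}.
\]
This closes the induction. The risk bound is Lemma~\ref{lem:acc} for stage $(J,J)$.
\end{proof}

Now let two executions of $A_\gamma$ use the same examples, except possibly one, before which they are identical. If there is no exception, put $\chi=0$. If the exception occurs at step $t$ of stage $(j,k)$, put
\[
\chi=2^{k-J}\E\|\Delta v_t\|^2/(\epsilon T_j)^2.
\]
If it occurs in the average defining $G_j$, with examples $z$ and $z'$, put
\[
\chi=\E\|(b_j-b_{j-1})(z)-(b_j-b_{j-1})(z')\|^2/(\epsilon T_j)^2.
\]

\begin{lemma}\label{lem:multi-stab}
The two outputs satisfy $\E\|\Delta\tilde\bw\|^2\le C(\gamma^2/J+J^2\chi)$. If there is an exceptional example, only the examples after it need to be independent draws from $\rho$.
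\end{lemma}
\begin{proof}
Let $B=\max_jD(b_j)/\sigma_j^2$ and $H=\max_j\E\|\Delta e_j\|^2/\epsilon^2$. Both are finite. We have
\[
\frac{h_{j,k}T_j}{\eta_j}=\frac{2^{k-J}J\sigma_j^2}{\epsilon^2},\qquad\frac{h_{j,k}}{\eta_j}\le J^{-4}.
\]
Thus the bound of Lemma~\ref{lem:stage} for stage $(j,k)$, divided by $\sigma_j^2$, is at most
\[
\Big(1+\frac CJ\Big)\Big(\frac{D(c_{j,k-1})}{\sigma_j^2}+\frac{12\gamma^2}J+\frac{6B}{J^4}+4J^2H+J\chi\Big).
\]
The term $J\chi$ is present in at most one stage. Since $D(c_{j,0})=0$, iterating over $k\le J$ bounds all these quantities by
\[
R=C\big(\gamma^2+J^{-3}B+J^3H+J\chi\big).
\]
In particular, $B\le R$.

If the average defining $G_j$ uses common examples, then $\Delta e_j-\Delta e_{j-1}$ is conditionally centered. Its second moment is at most $2(D(b_j)+D(b_{j-1}))/T_j\le6B\epsilon^2/J^5$. If the average contains the exceptional example, then $\E\|\Delta e_j\|^2=\chi\epsilon^2$. Hence $H\le6B/J^4+\chi$.

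Combining these bounds gives $R\le C(\gamma^2+R/J+J^3\chi)$, so $R\le C(\gamma^2+J^3\chi)$. In the last stage $h\eta T\sigma_J^2=1/J$, and therefore $\E\|\Delta\tilde\bw\|^2\le R/J$. All differences vanish before an exceptional example, so the distribution of the earlier examples plays no role.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The risk bound is Lemma~\ref{lem:multi-acc}.

For stability, let $\chi_i$ be the value of $\chi$ for $S$ and $S^{(i)}$. At the exceptional step, $v_t$ and $v'_t$ have the same distribution, so $\E\|\Delta v_t\|^2\le4\E\|v_t-\bar g\|^2$. By \eqref{variance} and Lemma~\ref{lem:multi-acc}, the sum of $\chi_i$ over the examples of stage $(j,k)$ is at most $CT_j\sigma_j^2/(\epsilon T_j)^2\le CJ^{-5}$. The same bound holds for the examples defining $G_j$. Thus $\sum_i\chi_i\le CJ^{-3}$, and Lemma~\ref{lem:multi-stab} gives
\[
\frac1n\sum_{i=1}^n\E\|A_\gamma(S)-A_\gamma(S^{(i)})\|^2\le\frac CJ\Big(\gamma^2+\frac1n\Big)\le\gamma^2.
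\]

For the query count, an example at level $j$ needs at most $J$ calls of Slope with the parameters of level $j$, and at most $J$ calls with those of level $j-1$. Since $T_j\le T_{j-1}$, it suffices to bound the cost of $T_j$ calls with the parameters of level $j$. Using $\sigma_j^{1+\alpha}=\lambda_j^\alpha$, we find
\[
\eta_j^\alpha/\nu_j^{1-\alpha}\le J(\epsilon/\lambda_j)^{2\alpha}\gamma^{-(1-\alpha)}.
\]
By Lemma~\ref{lem:prox}, that cost is
\[
\tO\Big(n+\epsilon^{2\beta-2}\,(\lambda_j/\epsilon)^{2\beta-\frac{4\alpha}{1+3\alpha}}\,\gamma^{-\kappa}\Big).
\]
Here $\lambda_j\ge\epsilon$, $2\beta\le4\alpha/(1+3\alpha)$ and $\epsilon^{2\beta-2}\le n^{1/(1+\alpha)}$. Summing over the levels proves the theorem.
\end{proof}

\subsection{Low noise and uniform stability}
\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
Let $J$ now be a large absolute constant. Choose
\[
\lambda=(J^5/n)^{\frac{1+\alpha}2},\quad\sigma=\lambda^\beta,\quad T=n,\quad\eta=\frac\lambda{J\sigma^2},\quad h=\frac1{\lambda n},\quad\nu=\frac{\gamma\sigma}J.
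\]
Then $n=J^5\sigma^2/\lambda^2$, $h=\eta/J^4$ and $h\eta T=1/(J\sigma^2)$. We have $e=0$, and \eqref{self} with $\ell=0$ gives $V(0)\le9\sigma^2$. Lemma~\ref{lem:acc} with $s=1$ gives excess risk $O(\lambda)$ and bounds \eqref{variance} by $C\sigma^2$. By Lemma~\ref{lem:stage}, the squared on-average model stability is at most
\[
\frac C{J\sigma^2}\Big(\frac{\gamma^2\sigma^2}J+\frac{\sigma^2}{J^4n}\Big)\le\gamma^2.
\]
Since $\eta^\alpha/\nu^{1-\alpha}=O(\gamma^{-(1-\alpha)})$, each of the $n$ calls of Slope makes $O(\gamma^{-\kappa}\log n)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}(a)]
Let $\gamma_l=2^{-l}n^{-1/(2+2\alpha)}$, and let $L\ge0$ be the least integer with $\gamma_L\le n^{-1/2}$. Draw $n$ examples from $S$ with replacement. Let $W_l$ be the output of $A_{\gamma_l}$ on this sequence, with the same iterate indices for all $l$. Take independent Bernoulli variables $B_l$ with means $4^{-l}$, and output
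\[
\widehat W=W_0+\sum_{l=1}^L4^lB_l(W_l-W_{l-1}).
\]
A term of the sum is computed only if $B_l=1$. Since $\kappa\le2$, the query count in the proof of Theorem~\ref{thm:upper} bounds the expected cost by
\[
\tO\big(n+n^{\frac1{1+\alpha}}\gamma_0^{-\kappa}\big)=\tO\big(n+n^{\frac2{1+3\alpha}}\big).
\]

Apply Lemma~\ref{lem:multi-stab} with $\chi=0$, taking $\rho$ to be the empirical distribution of $S$. It gives $\E\|W_l-W_{l-1}\|^2\le\gamma_{l-1}^2$. Thus $\widehat W$ has mean $W_L$ given $W_0,\ldots,W_L$, and $\E\|\widehat W-W_L\|^2\le4L\gamma_0^2$. By \eqref{taylor}, for every $S$ and every $f\in\F$,
\begin{equation}\label{debias}
0\le\E_A[f(\widehat W)-f(W_L)]\le2(4L\gamma_0^2)^{\frac{1+\alpha}2}=\tO(n^{-1/2}).
\end{equation}

Let $S,S'$ differ in one position. Using the same resampled indices, let hybrid $t$ take its first $t$ examples from $S'$ and the rest from $S$. Hybrids $t-1$ and $t$ coincide unless the $t$-th index is the changed position, which has probability $1/n$. Condition on this event, and suppose that example $t$ is used at level $j$. All slopes have norm at most $1$, so $\chi\le16/(\epsilon T_j)^2$. By Lemma~\ref{lem:multi-stab}, the outputs of the two hybrids are at expected distance at most $\gamma_L+CJ/(\epsilon T_j)$. Level $j$ uses $(J+1)T_j$ examples, so summing over $t$ gives
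\[
\E_A\|W_L(S)-W_L(S')\|\le\gamma_L+\frac{CJ^3}{n\epsilon}=O(n^{-1/2}).
\]
Together with \eqref{debias}, this proves the uniform stability of $\widehat W$.

Lemma~\ref{lem:multi-acc} for the empirical distribution and \eqref{debias} give $\E_A[F_S(\widehat W)]\le F_S(\bw^*)+\tO(n^{-1/2})$. Uniform stability transfers this bound to the population risk.
\end{proof}

\section{Proofs of the Lower Bounds\label{app:lower}}
The notation of this appendix is independent of the parameters of $A_\gamma$. We use the convex functions
\[
\omega_\alpha(t)=\int_0^{\max\{t,0\}}\min\{r,1\}^\alpha\,dr.
\]
In particular, $\omega_1(t)=\max_{\pi\in[0,1]}(\pi t-\pi^2/2)$.

\subsection{The hard distribution}
\textbf{Parameters}. Let $A$ be as in Theorem~\ref{thm:trace} and let $t_0=n^{-1/2}\log^{k}n$. Put $G=1$ in case (i) and $G=t_0^\alpha$ in case (ii). Fix $k\ge0$ so large that the assumed excess risk is at most $Gt_0/4$. Define
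\begin{gather*}
J=\Big\lceil\frac{8\log_2n}{1-\alpha}\Big\rceil,\qquad a=Jt_0,\qquad b=J^{-2},\qquad\tau=(J+1)^{-1/2},\qquad k_0=\Big\lceil\Big(\frac b{40a}\Big)^2\Big\rceil,\\
m=\big\lfloor(GaJ^{11})^{-\frac2{1+\alpha}}\big\rfloor,\qquad q=\lceil JQ/m\rceil,\qquad N=J^3q.
\end{gather*}
Then $a\le1$, $k_0\le n$ and $m\le M$, while $k_0=\tOm(n)$ and $m=\tOm(M)$. If $q>n$, then $Q=\tOm(nM)$, which is the first alternative of the theorem. So assume $q\le n$, which implies $Q\le nM$. For the layers $j=1,\ldots,J$, put
\[
s_j=2^{j-J}J^{-3}q^{-\frac{2\alpha}{1-\alpha}},\qquad\iota=\frac{s_1}{J^3N},\qquad
(\delta_j,W_j)=\begin{cases}(\iota/n^4,\ 4^n),&j=1,\\(s_j/(J^4N),\ 2N),&j\ge2,\end{cases}\qquad\mu_j=\frac{\delta_j}{13q}.
\]

\textbf{Sources and nodes}. Let $Y$ be a set of $4^n$ symbols. We build a Euclidean space $E$ with an orthonormal basis consisting of $\theta_0,\ldots,\theta_J$, a vector $e_y$ for each symbol, and a vector $e_p$ for each node. Nodes are the children of \emph{sources}, which are vectors of two kinds.
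\begin{itemize}
\item A \emph{root} is a vector $\frac\iota{k_0}\sum_{y\in T}\pm e_y$, where $T\subset Y$ has $k_0$ elements and the signs are arbitrary. It has $N+1$ children in layer $1$. They have depth $1$ and \emph{label} $T$.
\item For each node $p$ of depth at most $q$, the vectors $e_p$ and $-e_p$ are sources. Each has $N+1$ children in every layer. These inherit the label of $p$, and their depth is larger by one.
\end{itemize}
There are $\exp(O(n^2))$ nodes. For each source and each layer in which it has children, take an independent unit-rate Poisson process. Assign its first $N+1$ arrival times $\Gamma_p$ to those children in order. If node $p$ is in layer $j$ and has source $u_p$, define for $w\in E$
\[
\ell_p(w)=\ip{e_p+u_p/2}w-o_p,\qquad o_p=\delta_j\log\big(1+W_j\min\{\Gamma_p,n^5\}\big).
\]
The offsets are nonnegative, and
\begin{equation}\label{offsets}
o_p\le2n\delta_1\ \text{ in layer }1,\qquad o_p\le J\delta_j\ \text{ in layer }j\ge2.
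\end{equation}

\textbf{One block}. Let
\[
M_j(w)=\min_{w'\in E}\Big\{\max_{p\text{ in layer }j}\ell_p(w')+\frac{\|w-w'\|^2}{2\mu_j}\Big\},\qquad h_j(w)=\ip{\theta_{j-1}-\theta_j}w-b+s_jM_j(w).
\]
The function $M_j$ is the Moreau envelope of a convex $2$-Lipschitz function. So it is convex and $2$-Lipschitz, its gradient is $1/\mu_j$-Lipschitz, and the minimizer $w'$ is within $2\mu_j$ of $w$. For $\|w\|\le3$ we have $|M_j(w)|\le7$, and hence
\begin{equation}\label{small}
|s_jM_j(w)|\le b/4.
\end{equation}
Let $U:E\to\R^D$ be a uniformly random linear isometry, where $D$ is chosen in Lemma~\ref{lem:faithful}. For $x\in\R^D$ put
\[
\Phi(x)=\sum_{j=1}^J\frac{\max\{h_j(U^\top x),0\}^2}{2b},\qquad R(x)=J^4\omega_1(\|x\|-1).
\]
Define $\phi=\Phi+\omega_1(R-\Phi)$ for $\|x\|\le3$, and $\phi=R-1/2$ for $\|x\|\ge2$. The two definitions agree on their overlap, where $\Phi\le13J^3\le R-1$. Finally, let $\Psi(x)=\phi(x)-\ip{U\theta_0}x$.

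\begin{lemma}\label{lem:block}
The function $\phi$ is convex, nonnegative and $J^4$-Lipschitz. Its gradient is $\alpha$-H\"older continuous with constant $J^{11}$. It vanishes at the unit vector $x^*=\tau U\sum_{j=0}^J\theta_j$. Moreover, $\Psi(x)\ge\|x\|$ if $\|x\|\ge2$, and
\[
\Psi(x)\ge\max\{-2,\ -\ip{U\theta_J}x-2/J\}\quad\text{if }\|x\|\le2.
\]
\end{lemma}
\begin{proof}
On the ball of radius $3$, $\phi=\max_{\pi\in[0,1]}\{(1-\pi)\Phi+\pi R-\pi^2/2\}$. So $\phi\ge\Phi\ge0$ there, and $\phi$ is locally convex everywhere, hence convex. On this ball
\[
\nabla\phi=(1-\pi)\nabla\Phi+\pi\nabla R,\qquad\pi=\omega_1'(R-\Phi).
\]
We have $|h_j|\le5$ and $\|\nabla h_j\|\le2$ there, so $\|\nabla\Phi\|\le10J^3$. Also $\nabla R$ is bounded by $J^4$ and is $J^4$-Lipschitz. This gives the Lipschitz bound.

The H\"older constant of $\nabla h_j$ is at most $4s_j\mu_j^{-\alpha}$. For $j\ge2$ this equals $4s_j^{1-\alpha}(13J^7q^2)^\alpha\le52J^7$. For $j=1$ it is at most $4s_1^{1-\alpha}n^7\le4$, because $\mu_1\ge s_1/n^7$ and $s_1\le2^{-J}$. Thus $\nabla\Phi$ has H\"older constant $O(J^{10})$ on the ball. Since $\pi$ is $2J^4$-Lipschitz, so does $\nabla\phi$. Two points at distance at most $1$ either both lie in this ball or both have norm at least $2$. At larger distances we use the bound on $\|\nabla\phi\|$. This proves the H\"older bound.

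By \eqref{small}, $h_j(U^\top x^*)<0$ for all $j$, so $\phi(x^*)=0$. For $\|x\|\ge2$ we have $\phi(x)\ge2\|x\|$. For $\|x\|\le2$, the inequality $\max\{t,0\}^2/(2b)\ge t-b/2$ and \eqref{small} give $\Phi(x)\ge\ip{U(\theta_0-\theta_J)}x-2Jb$. The bounds on $\Psi$ follow.
\end{proof}

\textbf{The losses}. Take $m$ independent copies $(U^r,\phi^r,\Psi^r)$ of the block. For $\bw=(\bw^1,\ldots,\bw^m)\in\R^{mD}$ write $x^r=\sqrt m\,\bw^r$. An example is $z=(r(z),\zeta^1,\ldots,\zeta^m)$. Its entries are independent, $r(z)$ is uniform on $\{1,\ldots,m\}$, and each $\zeta^r$ is uniform on $\{\pm e_y:y\in Y\}$. Put
\[
X_z(\bw)=\frac1m\sum_{r=1}^m\ip{U^r(a\theta_0+\zeta^r)}{x^r}
\]
and
\[
4f(\bw;z)=Ga\,\phi^{r(z)}(x^{r(z)})+\begin{cases}-X_z(\bw),&\text{in case (i)},\\\omega_\alpha(a\tau-X_z(\bw)),&\text{in case (ii)}.\end{cases}
\]
The linear function $X_z$ has norm at most $\sqrt2$, and $Gam^{(1+\alpha)/2}J^{11}\le1$. By Lemma~\ref{lem:block}, $f(\cdot;z)\in\F$.

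At the unit vector with $x^r=x^*$ in every block, all $\phi^r$ vanish and $X_z=a\tau$. So $F(\bw^*)\le-a\tau/4$ in case (i), and the distribution is noiseless in case (ii). Let $\bar\Psi=\frac1m\sum_r\Psi^r(x^r)$. In case (i), $F=a\bar\Psi/4$. In case (ii), the inequality $\omega_\alpha(t)\ge G(t-t_0)$ gives $F\ge Ga(\tau-1/J+\bar\Psi)/4$. In both cases, for every realization of the blocks, the output of $A$ therefore satisfies
\begin{equation}\label{psi}
\E[\bar\Psi]\le-\tau+2/J.
\end{equation}

\subsection{A simulation that reveals few nodes}
Fix a block $r$ and drop its superscript. Let $y_1,\ldots,y_n$ be the symbols of the training examples in this block, so that $\zeta_i=\pm e_{y_i}$. A \emph{block query} is a query to an example with $r(z_i)=r$. All other queries depend on this block only through the vectors $U(a\theta_0+\zeta_i)$.

We define a simulated execution of $A$. It maintains a set $K$ of \emph{revealed} nodes, initially empty. For a node $p$ in layer $j$, put $v_p=\theta_{j-1}-\theta_j+s_j(e_p+u_p/2)$. Let
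\[
V=\mathrm{span}\big(\{a\theta_0+\zeta_i:i\le n\}\cup\{v_p:p\in K\}\big).
\]
Call a source \emph{legal} if it is a root supported on $\{y_1,\ldots,y_n\}$, or if it is $\pm e_p$ with $p\in K$. A node is legal if its source is legal.

A block query at $x$ with $\|x\|>2$ is answered using $\phi=R-1/2$. If $\|x\|\le2$, let $w$ be the projection of $U^\top x$ onto $V$. Call layer $j$ \emph{open} if $\ip{\theta_{j-1}-\theta_j}w\ge b/2$. In each open layer, consider the nodes that were legal before the query. Reveal those whose value $\ell_p(w)$ is within $\delta_j/q$ of the largest of their values. Answer the query from the formula for $\phi$, omitting the closed layers and restricting each $M_j$ to the revealed nodes. The simulation stops if $|K|>N$ or if $A$ asks for more than $q$ block queries.

By the dual formula for the Moreau envelope, the restricted function $h_j$ is a maximum of affine functions whose slopes are convex combinations of the revealed $v_p$. Hence the simulated execution depends on $U$ only through its restriction to the current $V$.

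\begin{lemma}\label{lem:count}
The simulation reaches $|K|>N$ with probability at most $6/J^2$.
\end{lemma}
\begin{proof}
Each $\Gamma_p$ exceeds $n^5$ with probability at most $2^{N+1}e^{-n^5/2}$. So, except with probability $e^{-n}$, no offset is truncated. It therefore suffices to analyze the simulation with untruncated offsets. Condition on everything except the Poisson processes of this block, and fix a layer $j$.

For each legal source $u$ we keep a time $t_u$, initially $0$. Its process has been inspected on $[0,t_u]$, and the arrivals in that interval are its revealed children in layer $j$. Only legal nodes are revealed, so $\ip{e_p}w=0$ for all $w\in V$ and $p\notin K$. An unrevealed child $p$ of $u$ thus has $\ell_p(w)\ge l$ exactly when
\[
\Gamma_p\le t_u(l):=\frac{\exp\big((\ip uw/2-l)/\delta_j\big)-1}{W_j}.
\]
To process a query, lower $l$ continuously from $+\infty$ and raise each $t_u$ to $\max\{t_u,t_u(l)\}$. Let $\Lambda=\sum_ut_u$. The intervals being inspected are determined by what has already been seen. By independence of increments, new arrivals occur at unit rate with respect to $\Lambda$.

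The first phase ends when $l$ reaches the largest value of a legal node. This happens no later than the first new arrival, since $|K|\le N$ leaves each source an unrevealed child. So this phase increases $\Lambda$ by at most $1$ in conditional expectation. The second phase lowers $l$ by a further $\delta_j/q$. It raises each $t_u$ to at most $e^{1/q}(t_u+1/W_j)$.

There are at most $3^n+2N\le W_1$ legal sources for layer $1$, and at most $2N=W_j$ for the other layers. One query therefore takes $\Lambda$ to at most $e^{1/q}(\Lambda+2)$ in conditional expectation. After $q$ queries, $\E[\Lambda]\le2eq$. By optional stopping, the expected number of arrivals seen is also at most $2eq$. Summing over layers gives $\E|K|\le2eqJ$, and Markov's inequality finishes the proof.
\end{proof}

We now describe the vectors in $V$. Write $w\in V$ as $\sum_ic_i(a\theta_0+\zeta_i)+\sum_{p\in K}c_pv_p$. Put $C_0=a\sum_i|c_i|$ and $C_{J+1}=0$, and let $C_j$ be the sum of $|c_p|$ over layer $j$. The coordinates $w_y=\ip{e_y}w$ and $w_p=\ip{e_p}w$ vanish outside $\{y_1,\ldots,y_n\}$ and $K$. Every source has $\ell_1$ norm at most $1$. So the triangle inequality gives
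\begin{equation}\label{mass}
|\ip{\theta_j}w|\le C_j+C_{j+1},\qquad\sum_{p\in K}|w_p|\ge\frac12\sum_{j=1}^Js_jC_j.
\end{equation}

\begin{lemma}\label{lem:legal}
Assume that $y_1,\ldots,y_n$ are distinct and $|K|\le N$. Let $w\in V$ with $\|w\|\le2$, and let layer $j$ be open at $w$. Then each illegal node of layer $j$ has a value more than $\delta_j$ below that of some legal node of layer $j$.
\end{lemma}
\begin{proof}
Illegal nodes are not in $K$. Thus an illegal node has value at most $0$ if its source is not a root, and at most $\ip uw/2\le\iota$ if its source is a root $u$. Every legal source has an unrevealed child in each layer where it has children. Since layer $j$ is open, \eqref{mass} gives $C_{j-1}+C_j+C_{j+1}\ge b/4$.

Suppose first that $j\ge2$, or that $j=1$ and $C_1+C_2\ge b/8$. By \eqref{mass}, some $p\in K$ has $|w_p|\ge s_jb/(16N)$. Its depth is at most $q$, since each query raises the largest revealed depth by at most one. By \eqref{offsets}, an unrevealed child of $\mathrm{sign}(w_p)e_p$ in layer $j$ has value at least
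\[
\frac{s_j}{32J^2N}-\frac{s_j}{J^3N}>\frac{2s_j}{J^3N}.
\]
This exceeds $\delta_j$ if $j\ge2$, and it exceeds $\iota+\delta_1$ if $j=1$. Roots have children only in layer $1$, so this case is proved.

Otherwise $j=1$, $C_0\ge b/8$ and $C_1\le b/8$. The symbols are distinct, so
\[
\sum_y|w_y|\ge C_0/a-s_1\iota C_1\ge b/(10a).
\]
Call $y$ \emph{heavy} if $|w_y|\ge b/(20an)$. The heavy symbols contribute at least $b/(20a)$ to this sum. Since $\|w\|\le2$, the Cauchy--Schwarz inequality shows that there are at least $k_0$ of them.

Let $u^*$ be the root supported on the $k_0$ largest $|w_y|$, with matching signs. It is legal, and all its symbols are heavy. An illegal root $u$ contains at most $k_0-1$ symbols with $w_y\ne0$. Both for such $u$ and for $u=0$,
\[
\frac12\ip{u^*-u}w\ge\frac{\iota b}{40ank_0}\ge\frac\iota{40J^2n^2}>(2n+1)\delta_1.
\]
By \eqref{offsets}, any unrevealed child of $u^*$ has the required value.
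\end{proof}

\begin{lemma}\label{lem:faithful}
If $D$ is large enough, the following holds with probability at least $1-1/J$. Whenever the real execution makes at most $q$ block queries, it coincides with the simulated one and ends with $|K|\le N$. If in addition its output has $\|x\|\le2$, then $U^\top x$ is within $2^{-n}$ of the final $V$.
\end{lemma}
\begin{proof}
Condition on everything except $U$. The simulation determines each new subspace $V$ from the restriction of $U$ to the previous one. Given the restriction to the current $V$, the restriction to $V^\perp$ is therefore a uniform isometry into $(UV)^\perp$. For the next block query or the output, if $\|x\|\le2$,
\[
\E\big[\mathrm{dist}(U^\top x,V)^2\big]\le\frac{4\dim E}{D-\dim E}.
\]
Choose $D$ so large that, with probability at least $1-J^{-2}$, all these distances are at most $2^{-n}$. There are at most $q+1$ of them. Assume this event, the event that $|K|\le N$ throughout, and the distinctness of the symbols. By Lemma~\ref{lem:count}, all three hold with probability at least $1-1/J$.

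Consider a block query with $\|x\|\le2$, and let $w$ be the projection used by the simulation. If layer $j$ is closed, \eqref{small} gives $h_j(U^\top x)<0$. So that layer contributes nothing to the real answer.

If layer $j$ is open, Lemma~\ref{lem:legal} shows that every node within $\delta_j/q=13\mu_j$ of the overall maximum at $w$ is legal, and hence is revealed. All slopes have norm at most $2$. So the full and the restricted maximum agree on the ball of radius $3\mu_j$ around $w$. Since $2^{-n}\le\mu_j$, both Moreau minimizers at $U^\top x$ lie in this ball, and they coincide. Thus the two envelopes have the same value and gradient at $U^\top x$. Every simulated answer is therefore the real answer.
\end{proof}

\subsection{Traces and stability}
\begin{proof}[Proof of Theorem~\ref{thm:trace}]
For $y\in Y$, let $\Pi_y$ project $E$ onto the span of those $e_p$ whose label contains $y$. For an example $z$ with symbols $y^1,\ldots,y^m$, let $P_z$ be block diagonal with blocks $U^r\Pi_{y^r}(U^r)^\top$.

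We first bound the trace of a replaced example. A label contains a uniform symbol with probability $k_04^{-n}$. So $\E_z\|P_z\bw\|\le\sqrt{k_0}\,2^{-n}\|\bw\|$ for each fixed $\bw$. Lemma~\ref{lem:block} gives $\Psi(x)\ge\|x\|-4$, so \eqref{psi} implies $\E\|A(S)\|\le4\sqrt m$. Since $A(S^{(i)})$ is independent of $z_i$, for every realization of the blocks
\[
\E\|P_{z_i}A(S^{(i)})\|\le4n2^{-n}\le2^{-n/2}.
\]

We now bound the trace of a training example. Average over the blocks, and choose $r$ uniformly. Let $x=x^r$ be the corresponding part of the output. Call $x$ \emph{successful} if $\|x\|\le2$ and $\ip{U\theta_J}x\ge b$. By Lemma~\ref{lem:block}, $\Psi(x)\ge-2$ always, and $\Psi(x)\ge-3/J$ if $x$ is not successful. By \eqref{psi}, success has probability at least $(\tau-5/J)/2$.

The expected number of block queries is at most $Q/m\le q/J$. So there are more than $q$ of them with probability at most $1/J$. By Lemma~\ref{lem:faithful}, with probability at least $\tau/4$ the output is successful, the real and simulated executions coincide, $|K|\le N$, and $U^\top x$ is within $2^{-n}$ of some $w\in V$.

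On this event $\ip{\theta_J}w\ge b/2$, so $C_J\ge b/2$. In particular $K$ is nonempty, so a block query was made. Hence $Q/m\ge\tau/4$, which gives $q\le2JQ/m$. By \eqref{mass},
\[
\Big(\sum_{p\in K}w_p^2\Big)^{1/2}\ge\frac{s_Jb}{4\sqrt N}=\tOm\big(q^{-\frac{2\alpha}{1-\alpha}-\frac12}\big)=\tOm(q^{-1/\kappa}).
\]
Every revealed node descends from a legal root, so its label consists of $k_0$ symbols of the sample. Thus $\sum_i\|\Pi_{y_i}w\|^2\ge k_0\sum_pw_p^2$, while each term on the left is at most $\sum_pw_p^2$. It follows that
\[
\frac1n\sum_{i=1}^n\|\Pi_{y_i}U^\top x\|\ge\frac{k_0}n\cdot\frac{s_Jb}{4\sqrt N}-2^{-n}=\tOm(q^{-1/\kappa}).
\]
Finally, the Cauchy--Schwarz inequality gives $\|P_z\bw\|\ge\frac1m\sum_r\|\Pi_{y^r}(U^r)^\top x^r\|$. So the first bound of the theorem holds on average over the blocks. It therefore holds for some realization of them.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower}, \ref{thm:low}(b) and~\ref{thm:unif}(b)]
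We begin with the classical bound $Q=\tOm(n)$ for rate-optimal algorithms~\citep{nemirovski}. Take $d=1$ and $f(w;z)=\frac12(\omega_1(|w|-1)-zw)$, where $z\in\{\pm1\}$ has mean $t$ or $-t$. Then $F(w^*)=-t/2$, and $F\ge-t/2-t^2/4$ everywhere. At points of the wrong sign, $F\ge0$. For small $t$, excess risk $t/100$ thus identifies the sign of the mean with probability at least $0.9$. This requires inspecting $\Omega(t^{-2})$ examples in expectation, and we may take $t=\tO(n^{-1/2})$.

Next apply Theorem~\ref{thm:trace}. If $Q=\tOm(nM)$, all three claims hold, because $\gamma^{-\kappa}\le n$ and $n^{2/(1+3\alpha)}\le nM$. Otherwise let $\Gamma=\frac1n\sum_i\E\|P_{z_i}A(S)\|$, so that $Q=\tOm(M\Gamma^{-\kappa})$.

If $A$ is $\ell_1$ on-average model $\gamma$-stable, the triangle inequality gives $\Gamma\le\gamma+2^{-n/2}\le2\gamma$. Hence $Q=\tOm(M\gamma^{-\kappa})$. This proves Theorems~\ref{thm:lower} and~\ref{thm:low}(b).

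If $A$ is uniformly stable, test it on $S$ and $S^{(i)}$ with the loss $\bw\mapsto\omega_\alpha(\|P_{z_i}\bw\|)$. A subgradient of this loss is $\|v\|^{\alpha-1}v$ with $v=\Pi_\Omega(P_{z_i}\bw)$, read as $0$ when $v=0$. The map $v\mapsto\|v\|^{\alpha-1}v$ is $\alpha$-H\"older continuous with constant $2^{1-\alpha}$, so the loss belongs to $\F$. By Jensen's inequality and $\omega_\alpha(t)\le t$ for $t\ge0$,
\[
\omega_\alpha(\Gamma)-2^{-n/2}\le\tO(n^{-1/2}).
\]
Since $\omega_\alpha(\Gamma)\ge\frac12\min\{\Gamma,1\}^{1+\alpha}$, we obtain $\Gamma=\tO(n^{-1/(2+2\alpha)})$. Therefore
\[
Q=\tOm\big(n^{\frac1{1+\alpha}+\frac\kappa{2+2\alpha}}\big)=\tOm\big(n^{\frac2{1+3\alpha}}\big).\qedhere
\]
\end{proof}

\end{document}
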